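\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MSPE}{\widehat{MSPE}_T}

\begin{document}

\begin{center}
\LARGE Sharp Rates for Extreme Learning Machines and Regression under Non-Stationary Errors without Decay Conditions
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Least squares learning with $p$ features and $T$ observations is studied when the errors are Lipschitz functions of a non-stationary linear process. Steland obtained the squared error rate $p/T$ for innovations with four moments and densities of bounded variation, provided the filter coefficients decay faster than $j^{-5}$. We remove the decay condition. For every filter, the worst-case risk over designs and nonlinearities has the exact order $(\Lambda_1+\dots+\Lambda_p)/T$, where the $\Lambda_j$ are the largest eigenvalues of the covariance matrix of the linear process. Moment bounds of order $\gamma$ hold under $\gamma+2$ moments, which is optimal, and subgaussian innovations give Gaussian deviation bounds. Neither assumption on the innovations can be dropped. For bounded $\Lambda_1$, the worst-case risk has the exact order $(p/T)^{q/2-1}$ under $q<4$ moments, and $(p/T)^{1/2}$ if discrete innovations are admitted. Ridge regression and the LASSO are treated as well.
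\end{abstract}

\textit{Keywords:} Concentration, consistency, extreme learning machine, lasso, linear process, long memory, ridge regression

\section{Introduction}

An object that moves through a random environment and learns from its sensors faces errors which are neither independent nor stationary. Steland \cite{Steland} modelled them as a Lipschitz function of spatially weighted linear factor processes. His main result, \cite[Th.~4.1]{Steland}, gives the rate $\sqrt{p/T}$ for least squares, and hence for extreme learning machines (ELMs), under a growth condition on the moments of weighted sums of the errors. He verifies this condition for second moments, assuming that the innovations have four moments and densities of bounded variation, and that the filter coefficients are $O(j^{-5-\delta})$. The decay is needed because the proof goes through strong mixing.

Three other methods apply to such errors. The first uses physical dependence measures \cite{Wu2005}. It yields moment and tail inequalities for weighted sums and for regression, see \cite{EVW,WuWu,Giraudo} and, for non-stationary series, \cite{MiesSteland}. For a general Lipschitz nonlinearity it needs absolutely summable coefficients. The second is the expansion of Ho and Hsing \cite{HoHsing}, refined in \cite{Wu2006}. It reaches long memory, but it concerns partial sums of a fixed stationary process, and its bounds involve the decay of the coefficients. The third is concentration of measure, as used for random features in \cite{LLC}. It allows any filter, but the innovations must be Gaussian or at least satisfy a Poincar\'e inequality, which forces exponential tails and a connected support \cite{Ledoux}. For Gaussian errors, risk bounds in terms of the leading eigenvalues of the error covariance matrix appear in \cite{CDM}; see \cite{CDM2} for further results under conditions on the covariances of the errors themselves.

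We show that the Gaussian risk bound holds for every filter under the assumptions that \cite{Steland} puts on the innovations. No decay, summability, mixing or stationarity is required, and no Poincar\'e inequality for the innovations. The bound is attained, up to a constant, for each single filter. So a Lipschitz nonlinearity never makes the worst-case risk essentially larger than the identity does. This is false for heavy-tailed innovations and also for random signs, and we determine the exact worst-case rates in both situations. To our knowledge, neither the bound nor these rates were known. Asymptotic normality is not addressed here.

The proof splits a small smooth component off a random subset of the innovations, as in Nummelin's splitting \cite{Nummelin}, and integrates it out. Smoothing the nonlinearity by part of the noise is an idea of \cite{HoHsing}; see \cite{ZouV} for a recent Gaussian instance. The new step is to measure the resulting smoothness by leverage scores. Their expected sum is bounded for any matrix, by an argument from randomized linear algebra \cite{Cohen}.

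Section~\ref{Sec:Setup} describes the learning problem, and Section~\ref{Sec:Model} the error model. The results are stated in Section~\ref{Sec:Results} and proved in Section~\ref{Sec:Proofs}.

\section{Problem setup and extreme learning machines}\label{Sec:Setup}

A multivariate response is fitted coordinate by coordinate, so we fix one coordinate and consider
\[
Y_t=x_t^\top\beta+\epsilon_t,\qquad t=1,\dots,T,
\]
or $Y=X\beta+\epsilon$ with a $T\times p$ matrix $X$. For an ELM \cite{Huang}, $x_t$ is the output of the last hidden layer of a network with randomly drawn weights. With one hidden layer and input $z_t$, for instance, $x_{tj}=g(b_j+w_j^\top z_t)$. As in \cite{Steland}, all statements are conditional on the trajectory, the inputs and the network weights. Thus $X$ is non-random, and depth and activation function play no role.

We study three estimators. The least squares estimator $\widehat\beta$ minimizes $\|Y-Xb\|_2^2$. The ridge estimator $\widehat\beta^{(R)}$ minimizes $\|Y-Xb\|_2^2+\lambda\|b\|_2^2$. For $1\le s\le2$, the estimator $\widehat\beta^{(\ell_s)}$ minimizes $T^{-1}\|Y-Xb\|_2^2+\lambda\|b\|_s$. The sample prediction error is
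\[
\MSPE=T^{-1}\|X(\widehat\beta-\beta)\|_2^2,
\]
and $\MSPE^{(R)}$, $\MSPE^{(\ell_s)}$ are defined likewise. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. For random variables, $\|Z\|_{L_\gamma}=(\EE|Z|^\gamma)^{1/\gamma}$.

\section{Model and assumptions}\label{Sec:Model}

\subsection{Non-stationary model}

Let $(\xi_k)$ be a countable family of independent random variables with mean zero and variance one. The errors are
\begin{equation}\label{Model}
\epsilon_t=H_t(U_t)-\EE H_t(U_t),\qquad U_t=\sum_k a_{tk}\xi_k\in\R^r,
\end{equation}
where $\sum_k\|a_{tk}\|_2^2<\infty$ and each $H_t:\R^r\to\R$ is Lipschitz with constant $L_H$. All these objects may depend on $T$. The filter is the operator $A=(a_{tk}):\ell_2\to\R^{rT}$, and $AA^\top$ is the covariance matrix of $(U_1,\dots,U_T)$. We denote its eigenvalues by $\Lambda_1\ge\Lambda_2\ge\cdots$, continued by zeros, and put
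\[
K_p=K_p(A)=\Lambda_1+\dots+\Lambda_p\le p\Lambda_1.
\]

In the factor model of \cite{Steland}, $r=d(m+1)$ and $U_t=(\widetilde U_t,\dots,\widetilde U_{t-m})$, where
\begin{equation}\label{Factor}
\widetilde U_t=\sum_{\ell=0}^L D_{t\ell}\sum_{j\ge0}C_j^{(\ell)}\varepsilon_{t-j}^{(\ell)}\in\R^d .
\end{equation}
The $D_{t\ell}$ are uniformly bounded diagonal matrices, determined by the loadings and by the distance of the object from the $\ell$th source. The index $\ell=0$ stands for the idiosyncratic noise. Following \cite[Sec.~3.2]{Steland}, the innovation covariances are absorbed into the $C_j^{(\ell)}$. The coordinates of the $\varepsilon_t^{(\ell)}$ are then independent with bounded variances, and we read the moment and density conditions of \cite{Steland} as conditions on all these coordinates. The $\xi_k$ are the standardized coordinates.

\subsection{Assumptions on the errors}

Nothing is assumed about $A$. For the tails we use one of the following conditions.
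\begin{itemize}
\item[(M$_q$)] $\sup_k\|\xi_k\|_{L_q}\le\mu<\infty$.
\item[(SG)] $\sup_k\EE\exp(\xi_k^2/\sigma^2)\le2$ for some $\sigma<\infty$.
\end{itemize}
Let $\varphi(v)=\cos^2(\pi v/2)\mathbf 1\{|v|\le1\}$, which is a probability density. Our smoothness condition is:
\begin{itemize}
\item[(D)] There are $\kappa,\rho\in(0,1]$ such that each $\xi_k$ has the law of $M_k+\rho B_kV_k$, where $B_k\in\{0,1\}$, $\PP(B_k=1)\ge\kappa$, and $V_k$ has density $\varphi$ and is independent of $(M_k,B_k)$.
\end{itemize}
Identically distributed innovations satisfy (D) as soon as their law dominates a positive multiple of Lebesgue measure on some interval. Atoms and gaps in the support are allowed. Condition (D) is weaker than the density condition of \cite{Steland}:

\begin{lemma}\label{LemBV}
Suppose that each $\xi_k$ has a density $h_k$ with
\begin{equation}\label{BV}
\int|h_k(z+x)-h_k(z)|\,dz\le c_0|x|,\qquad x\in\R.
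\end{equation}
Then (D) holds with $\kappa=1/4$ and $\rho=\min\{1,1/(4c_0)\}$.
\end{lemma}

\begin{proof}
By (\ref{BV}), $h=h_k$ has a version with total variation at most $c_0$. Partition $\R$ into intervals of length $2\rho$ with centers $z_j$, and let $\underline h_j$ be the infimum of $h$ on the $j$th interval. Then $1-2\rho\sum_j\underline h_j\le2\rho c_0\le1/2$. Hence $h$ dominates $\sum_j\underline h_j\varphi((\cdot-z_j)/\rho)$, which has mass at least $1/4$. Put $(M_k,B_k)=(z_j,1)$ with probability $\rho\underline h_j$. Otherwise put $B_k=0$ and draw $M_k$ from the normalized remainder of $h$.
\end{proof}

Condition (\ref{BV}) bounds the densities and thus keeps the variances away from zero. Standardizing the innovations of (\ref{Factor}) therefore changes only the constants in (\ref{BV}) and (M$_q$).

\subsection{Assumptions on the regressors}

The bounds on the least squares and ridge prediction errors hold for every matrix $X$. Unlike in \cite{Steland}, the regressors need not be bounded and the Gram matrices need not converge. The smallest eigenvalue $\lambda_{\min}$ of $T^{-1}X^\top X$ enters only the bounds for $\widehat\beta-\beta$. This matters for ELMs, whose features become ill-conditioned as $p$ grows \cite{BGG}.

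\section{Main results}\label{Sec:Results}

Unless stated otherwise, $C$ denotes a constant that depends only on $r,\kappa,\rho$ and on $(\gamma,\mu)$ or $\sigma$, respectively. In particular, it does not depend on $T$, $p$, $X$, $A$ or the $H_t$.

\subsection{Least squares}

\begin{theorem}\label{ThMain} (Consistency at the Exact Rate for Every Filter)\\
Assume (\ref{Model}) and (D), and let $1\le p\le T$.
\begin{itemize}
\item[(i)] If (M$_{\gamma+2}$) holds for some $\gamma\ge2$, then for every design
\[
\big\|\MSPE\big\|_{L_{\gamma/2}}\le CL_H^2\,\frac{K_p}{T}.
\]
If moreover $\lambda_{\min}>0$, then for all $\delta>0$
\[
\PP(\|\widehat\beta-\beta\|_2>\delta)\le C\left(\frac{L_H^2K_p}{\lambda_{\min}T}\right)^{\gamma/2}\delta^{-\gamma}.
\]
\item[(ii)] If (SG) holds, then for every design and $x>0$, with probability at least $1-e^{-x}$,
\[
\lambda_{\min}\|\widehat\beta-\beta\|_2^2\le\MSPE\le CL_H^2\,\frac{K_p+\Lambda_1x}{T}.
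\]
\item[(iii)] For every filter $A$ there are a design with $T^{-1}X^\top X=I$ and a linear function $H_t=H$ with Lipschitz constant $L_H$ such that
\[
\EE\|\widehat\beta-\beta\|_2^2=\EE\,\MSPE\ge\frac{L_H^2}{r}\,\frac{K_p}{T}.
\]
\end{itemize}
\end{theorem}

Thus, under (D) and (M$_4$), the prediction risk tends to zero uniformly over designs and nonlinearities if and only if $K_p=o(T)$. The theorem rests on the following inequality.

\begin{theorem}\label{ThSum} (Growth of Sum Moments without Decay)\\
Assume (\ref{Model}) and (D), and let $w\in\R^T$.
\begin{itemize}
\item[(i)] If $\gamma\ge2$ and (M$_{\gamma+2}$) holds, then $\|w^\top\epsilon\|_{L_\gamma}\le CL_H\sqrt{\Lambda_1}\,\|w\|_2$.
\item[(ii)] If (SG) holds, then $\EE\exp(w^\top\epsilon)\le\exp(CL_H^2\Lambda_1\|w\|_2^2)$.
\end{itemize}
\end{theorem}

For bounded regressors and bounded $\Lambda_1$, part (i) is the growth condition which is assumed in \cite[Th.~4.1(i)]{Steland} and verified there for $\gamma=2$. Part (ii) does not follow from general concentration results. The map $\xi\mapsto w^\top\epsilon$ need not be convex, and even convex Lipschitz functions of independent subgaussian variables do not satisfy a dimension-free Gaussian bound \cite{HuangT}.

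For the factor model, $K_p$ is controlled by the function
\[
f(\omega)=\sum_{\ell=0}^L\Big\|\sum_{j\ge0}C_j^{(\ell)}e^{ij\omega}\Big\|_F^2,\qquad\omega\in[-\pi,\pi].
\]

\begin{corollary}\label{CorFactor}
Consider model (\ref{Factor}) with square summable coefficients, and assume (D) and (M$_4$). For every trajectory, every design and $p\le T$,
\[
\EE\,\MSPE\le C'\sup_{|E|=2\pi p/T}\int_Ef(\omega)\,d\omega,
\]
where $|E|$ is the Lebesgue measure of $E\subset[-\pi,\pi]$. The constant $C'$ depends in addition on $L$, $L_H$ and the bounds on the $D_{t\ell}$ and the innovation variances. The right-hand side is $O(p/T)$ if $f$ is bounded. It is $O((p/T)^{1-2\vartheta})$ if $f(\omega)=O(|\omega|^{-2\vartheta})$ with $0<\vartheta<1/2$. For any fixed $f$ it is $o(1)$ if $p=o(T)$.
\end{corollary}

\begin{remark}
Summable coefficients give a bounded $f$. In view of Lemma~\ref{LemBV}, our results therefore contain parts (ii) and (iii) of \cite[Th.~4.1]{Steland}, up to the values of the constants. But $f$ is also bounded for the coefficients $\pm j^{-a}$ with any $a>1/2$ and Rudin--Shapiro signs, by \cite{Rudin} and summation by parts. For $a\le1$ the physical dependence measures of this process are not summable. Still, the rate is $p/T$ for every Lipschitz nonlinearity.
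\end{remark}

For absolutely summable coefficients, $\gamma$ moments suffice and no smoothness is needed \cite{EVW}. The next theorem shows that for general filters neither the two additional moments nor the smoothness can be omitted. Let $r=1$. Denote by $\mathcal R_q^0(T,p)$ the supremum of $\EE\,\MSPE$ over all $T\times p$ designs and all models (\ref{Model}) with $\Lambda_1\le1$, $L_H=1$ and $\sup_k\|\xi_k\|_{L_q}\le3$. Let $\mathcal R_q(T,p)$ be the same supremum, restricted to innovations that satisfy (\ref{BV}) with $c_0=2$. We write $\asymp$ for equality up to absolute constants.

\begin{theorem}\label{ThSharp} (Exact Rates under Fewer Moments or without Smoothness)\\
Let $1\le p\le T$.
\begin{itemize}
\item[(i)] For $2\le q\le4$ we have $\mathcal R_q(T,p)\asymp(p/T)^{q/2-1}$. This order is attained by a stationary moving average with $H(u)=|u|$.
\item[(ii)] For $4\le q\le\infty$ we have $\mathcal R_q^0(T,p)\asymp(p/T)^{1/2}$. This order is attained with i.i.d.\ random signs as innovations. Stationary moving averages of random signs attain it up to a factor $\log(eT/p)$.
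\item[(iii)] For every $\gamma\ge2$ and $2\le q<\gamma+2$, Theorem~\ref{ThSum}~(i) becomes false if (M$_{\gamma+2}$) is replaced by (M$_q$).
\end{itemize}
\end{theorem}

The extremal models in this theorem depend on $T$ and $p$.

\subsection{Ridge regression}

For ridge regression $p$ may exceed $T$, and it is replaced by an effective dimension. Put $Q_\lambda=X(X^\top X+\lambda I)^{-1}X^\top$ and $p_\lambda=\lceil\tr Q_\lambda^2\rceil$.

\begin{theorem}\label{ThRidge}
Assume (\ref{Model}), (D) and (M$_{\gamma+2}$) for some $\gamma\ge2$. For every design and every non-random $\lambda>0$,
\[
\big\|\MSPE^{(R)}\big\|_{L_{\gamma/2}}\le\frac{\lambda\|\beta\|_2^2}{2T}+CL_H^2\,\frac{K_{p_\lambda}}{T}.
\]
\end{theorem}

\subsection{$\ell_s$-penalized estimation (LASSO)}

\begin{theorem}\label{ThLasso}
Assume (\ref{Model}), (D) and (SG), and let the columns of $X$ have Euclidean norm at most $\sqrt T$. Let $1\le s\le2$, $x>0$ and
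\[
\lambda\ge CL_H\,p^{1-1/s}\sqrt{\frac{\Lambda_1(\log(2p)+x)}{T}}.
\]
Then $\MSPE^{(\ell_s)}\le2\lambda\|\beta\|_s$ with probability at least $1-e^{-x}$.
\end{theorem}

For $s=1$ and bounded $\Lambda_1$, this is the order $\sqrt{\log(p)/T}$ known for i.i.d.\ Gaussian errors. Theorems~4.8 and~4.9 of \cite{Steland}, which have different tail assumptions, require fast decaying coefficients and a $\lambda$ of order at least $\sqrt{p/T}$.

\section{Proofs}\label{Sec:Proofs}

\subsection{Preliminaries}

We begin with some reductions for Theorem~\ref{ThSum}. By scaling, let $L_H\le1$, $\|A\|_2\le1$ and $\|w\|_2=1$. Deleting columns of $A$ does not increase its norm, and the errors built from finitely many columns converge to $\epsilon$ in $L_2$. By Fatou's lemma we may thus assume that $k\in[n]=\{1,\dots,n\}$. By mollification we may assume that $H_t\in C^1$. Then $w^\top\epsilon=F(\xi)-\EE F(\xi)$ for
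\[
F(x)=\sum_{t=1}^Tw_tH_t\Big(\sum_{k=1}^na_{tk}x_k\Big),\qquad x\in\R^n.
\]
The Cauchy--Schwarz inequality gives $|F(x)-F(x')|\le\|A(x-x')\|_2\le\|x-x'\|_2$.

We realize $\xi_k=M_k+\rho B_kV_k$ with independent triples $(M_k,B_k,V_k)$ and write $\chi_k=(M_k,B_k)$. Since $M_k=\EE(\xi_k\mid\chi_k)$, Jensen's inequality shows that $\EE M_k^2\le1$ and that $M_k$ inherits (M$_q$) and (SG).

Two properties of $\varphi$ are needed. First, $(-\log\varphi)''\ge1$ on $(-1,1)$. Hence $V=(V_1,\dots,V_n)$ satisfies the logarithmic Sobolev inequality with the Gaussian constant, and
\begin{equation}\label{ConcV}
\EE e^{\theta(g(V)-\EE g(V))}\le e^{\theta^2/2}\qquad\text{for all $1$-Lipschitz $g$ and }\theta\in\R,
\end{equation}
see \cite{BobkovLedoux,Ledoux}. Second, $\varphi\in C^1(\R)$, and the score $(\varphi'/\varphi)(V_1)$ has mean zero and variance $\pi^2$. Hence the product density $\varphi_J$ on $\R^J$ satisfies
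\begin{equation}\label{Shift}
\int|\varphi_J(v+h)-\varphi_J(v)|\,dv\le\int|h^\top\nabla\varphi_J(v)|\,dv\le\pi\|h\|_2 .
\end{equation}

For $S\subset[n]$ let $V_S=(V_k\mathbf 1\{k\in S\})_{k\le n}$, and define the smoothed function
\[
F_S(x)=\EE F(x+\rho V_S).
\]
It is $C^1$, and $\|\nabla F_S\|_2\le1$.

\begin{lemma}\label{LemSmooth}
There are numbers $\alpha_k(S)\ge0$, which depend on $S$ only through $S\setminus\{k\}$ and are nonincreasing in $S$, such that for all $x\in\R^n$, $y\in\R$ and $k\in[n]$
\begin{equation}\label{Smooth}
|\partial_kF_S(x+ye_k)-\partial_kF_S(x)|\le\alpha_k(S)(1+|y|),
\end{equation}
and $\sum_{k\in S}\alpha_k(S)^2\le25r/\rho^2$. If $S$ contains the indices independently, each with probability at least $u$, then
\begin{equation}\label{MeanAlpha}
\EE\sum_{k=1}^n\alpha_k(S)^2\le\frac{25r}{u\rho^2}.
\end{equation}
\end{lemma}

\begin{proof}
Define the leverage scores
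\[
\tau_{tk}(S)=\min\Big\{\|c\|_2^2:\ c\in\R^{S\cup\{k\}},\ \sum_{j\in S\cup\{k\}}c_ja_{tj}=a_{tk}\Big\},
\]
and put $\alpha_k(S)^2=25\rho^{-2}\sum_tw_t^2\tau_{tk}(S)$. These numbers depend only on $S\setminus\{k\}$ and are nonincreasing in $S$. Let $\Pi$ be the orthogonal projection onto the row space of the matrix with columns $a_{tj}$, $j\in S\cup\{k\}$. The minimizer is $\Pi e_k$, so $\tau_{tk}(S)=\Pi_{kk}$. The projection is the same for all $k\in S$, and its rank is at most $r$. Hence $\sum_{k\in S}\tau_{tk}(S)\le r$, which gives the bound on $\sum_{k\in S}\alpha_k(S)^2$. For random $S$, the event $\{k\in S\}$ is independent of $\alpha_k(S)$. So, as in \cite{Cohen}, $u\,\EE\alpha_k(S)^2\le\EE[\alpha_k(S)^2\mathbf 1\{k\in S\}]$, and (\ref{MeanAlpha}) follows.

To prove (\ref{Smooth}), put $g_t(x)=\EE(\nabla H_t)\big(\sum_ja_{tj}x_j+\rho\sum_{j\in S}a_{tj}V_j\big)$ and $\tau=\tau_{tk}(S)$. We claim that
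\begin{equation}\label{GradShift}
\|g_t(x+ye_k)-g_t(x)\|_2\le5\rho^{-1}\sqrt\tau\,(1+|y|).
\end{equation}
The left-hand side is at most $2$, so this is clear if $\tau>1/2$. Let $\tau\le1/2$. The $k$th entry of $\Pi e_k$ is $\tau$, and the squares of its other entries sum to $\tau(1-\tau)$. Solving for $a_{tk}$ gives
\[
a_{tk}=\sum_{j\in S\setminus\{k\}}c_ja_{tj}\qquad\text{with}\qquad\|c\|_2^2=\frac{\tau}{1-\tau}\le2\tau .
\]
Adding $y$ to $x_k$ therefore has the same effect on the argument of $\nabla H_t$ as adding $yc/\rho$ to $(V_j)_{j\in S\setminus\{k\}}$. By (\ref{Shift}) and $\|\nabla H_t\|_2\le1$, the left-hand side of (\ref{GradShift}) is at most $\pi|y|\sqrt{2\tau}/\rho$. This proves the claim.

Finally, $\partial_kF_S=\sum_tw_ta_{tk}^\top g_t$ and $\sum_t\|a_{tk}\|_2^2=\|Ae_k\|_2^2\le1$. So (\ref{Smooth}) follows from (\ref{GradShift}) and the Cauchy--Schwarz inequality.
\end{proof}

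Let $S_B=\{k:B_k=1\}$ and $M=(M_1,\dots,M_n)$, and put
\begin{align*}
G&=\EE(F(\xi)\mid\chi_1,\dots,\chi_n)=F_{S_B}(M),\\
\psi_k(y)&=F_{S_B\setminus\{k\}}(M_1,\dots,M_{k-1},y,M_{k+1},\dots,M_n),\\
b_k&=|\psi_k'(0)|+\alpha_k(S_B),\qquad N_k=1+|M_k|,\qquad\Theta=r/(\kappa\rho^2).
\end{align*}
Note that $\psi_k$ and $b_k$ are functions of $(\chi_j)_{j\ne k}$. If $\EE_{V_k}$ denotes integration over $V_k$ alone, then
\begin{equation}\label{Gpsi}
G=\EE_{V_k}\psi_k(\xi_k),\qquad\partial_kF_{S_B}(M)=\EE_{V_k}\psi_k'(\xi_k).
\end{equation}
The next lemma does not use that the $\xi_k$ are standardized.

\begin{lemma}\label{LemKey}
Assume (D) and $\max_k\EE M_k^2\le m_2$. Then, with an absolute constant $C_0$,
\[
|\psi_k(\xi_k)-\psi_k(0)|\le\min\{N_k,\,2b_kN_k^2\}\qquad\text{and}\qquad\sum_k\EE b_k^2\le C_0\Theta(1+m_2).
\]
\end{lemma}

\begin{proof}
By (\ref{Smooth}), $|\psi_k'(y)-\psi_k'(0)|\le\alpha_k(S_B)(1+|y|)$. Hence $|\psi_k'(y)|\le\min\{1,b_k(1+|y|)\}$, and the first bound follows since $|\xi_k|\le N_k$. With (\ref{Gpsi}) we also get
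\[
b_k\le|\partial_kF_{S_B}(M)|+\alpha_k(S_B)(3+|M_k|).
\]
Square this and sum over $k$. The second bound then follows from $\|\nabla F_{S_B}\|_2\le1$, the independence of $\alpha_k(S_B)$ and $M_k$, and (\ref{MeanAlpha}).
\end{proof}

\subsection{Proof of Theorem~\ref{ThSum} (i)}

Given $\chi_1,\dots,\chi_n$, the variable $F(\xi)$ is a $1$-Lipschitz function of $V$. By (\ref{ConcV}), $\|F(\xi)-G\|_{L_\gamma}$ is at most an absolute constant times $\sqrt\gamma$. It remains to bound $G-\EE G$.

By (\ref{Gpsi}) and Lemma~\ref{LemKey}, $|G-\psi_k(0)|^\gamma\le4b_k^2N_k^{\gamma+2}$. Since $b_k$ and $N_k$ are independent,
\begin{equation}\label{Jumps}
\sum_k\EE|G-\psi_k(0)|^\gamma\le8C_0\Theta\max_k\EE N_k^{\gamma+2}.
\end{equation}
As $\psi_k(0)$ does not depend on $\chi_k$, the Efron--Stein inequality \cite[Th.~3.1]{BLM} gives
\begin{equation}\label{VarG}
\Var G\le\sum_k\EE(G-\psi_k(0))^2\le v:=8C_0\Theta\max_k\EE N_k^4.
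\end{equation}
This proves the case $\gamma=2$. For later use we record it in the form
\begin{equation}\label{VarExplicit}
\EE(w^\top\epsilon)^2\le C_1\frac{r}{\kappa\rho^2}\Big(1+\sup_k\EE M_k^4\Big)L_H^2\|A\|_2^2\|w\|_2^2,
\end{equation}
where $C_1$ is absolute. It holds for all independent centered innovations which satisfy (D) with $\EE M_k^2\le1$, whether or not their variance is one.

For $\gamma>2$, let $\mathcal F_k=\sigma(\chi_1,\dots,\chi_k)$ and $d_k=\EE(G\mid\mathcal F_k)-\EE(G\mid\mathcal F_{k-1})$. Put $q_k=\EE(d_k^2\mid\mathcal F_{k-1})$ and $\Gamma=\sum_kq_k$. Conditionally on $\mathcal F_{k-1}$, the variable $G$ has the same form as before: the first $k-1$ columns of $A$ are deleted, and $H_t$ is replaced by the $1$-Lipschitz function $u\mapsto\EE_VH_t(u+\sum_{j<k}a_{tj}\xi_j)$. Therefore (\ref{VarG}) yields
\[
\EE\Big(\sum_{j\ge k}q_j\Bigm|\mathcal F_{k-1}\Big)=\Var(G\mid\mathcal F_{k-1})\le v\qquad\text{for every }k.
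\]
We use this as in the energy inequality \cite{Garsia}. For an integer $l\ge1$,
\[
\EE\Gamma^l\le l!\sum_{k_1\le\dots\le k_l}\EE(q_{k_1}\cdots q_{k_l})\le l!\,v^l.
\]
For the last step, condition on $\mathcal F_{k_{l-1}-1}$, sum over $k_l$, and repeat. Thus $\EE\Gamma^{\gamma/2}\le C$.

Next, $d_k$ does not change if $G$ is replaced by $G-\psi_k(0)$. So $\|d_k\|_{L_\gamma}\le2\|G-\psi_k(0)\|_{L_\gamma}$, and (\ref{Jumps}) gives $\sum_k\EE|d_k|^\gamma\le C$. The Burkholder--Rosenthal inequality \cite[Th.~2.12]{HallHeyde},
\[
\EE\Big|\sum_kd_k\Big|^\gamma\le C_\gamma\Big(\EE\Gamma^{\gamma/2}+\sum_k\EE|d_k|^\gamma\Big),
\]
completes the proof. \qed

\subsection{Proof of Theorem~\ref{ThSum} (ii)}

We need two lemmas. The first uses the entropy method \cite[Ch.~6]{BLM} together with transport bounds of the type studied in \cite{BolleyVillani}.

\begin{lemma}\label{LemEnt}
Let $\eta_1,\dots,\eta_n$ be independent with $\EE e^{\eta_k^2/\sigma_1^2}\le2$. Let $g\in C^1(\R^n)$ satisfy $\|\nabla g\|_2\le1$ and $|\partial_kg(x+ye_k)-\partial_kg(x)|\le\alpha_k(1+|y|)$ for all $x,y,k$, where $\sum_k\alpha_k^2\le a$. Then
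\[
\EE e^{\theta(g(\eta)-\EE g(\eta))}\le e^{C\theta^2},\qquad\theta\in\R,
\]
where $C$ depends only on $\sigma_1$ and $a$.
\end{lemma}

\begin{proof}
We start in dimension one. Let $\psi\in C^1(\R)$ be Lipschitz, put $b=\psi'(0)$, and suppose that $|\psi'(y)-b|\le\alpha(1+|y|)$. Let $\EE_\psi$ be the expectation under the law of $\eta_1$ tilted by $e^\psi$. The relative entropy of the tilted law is finite and equals
\[
\mathcal D=\frac{\Ent(e^\psi)}{\EE e^\psi}=\EE_\psi\psi-\log\EE e^\psi\le\EE_\psi\psi-\EE\psi .
\]
The entropy inequality states that $z(\EE_\psi h-\EE h)\le\mathcal D+\log\EE e^{z(h-\EE h)}$. For $h(y)=y$ the logarithm is at most $Cz^2$ for all $z$. For $|h(y)|\le1+y^2$ it is at most $Cz^2$ if $|z|\le1/C$. Optimizing over $z$ gives
\[
|\EE_\psi\eta_1-\EE\eta_1|\le C\sqrt{\mathcal D},\qquad|\EE_\psi h-\EE h|\le C(\sqrt{\mathcal D}+\mathcal D)\quad\text{if }|h(y)|\le1+y^2.
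\]
Since $|\psi(y)-\psi(0)-by|\le\alpha(1+y^2)$ and $|b|\le|\psi'(y)|+\alpha(1+|y|)$, we obtain
\[
\mathcal D\le C(|b|+\alpha)\sqrt{\mathcal D}+C\alpha\mathcal D,\qquad b^2\le2\EE_\psi\psi'^2+C\alpha^2(1+\mathcal D).
\]
Hence there is $c=c(\sigma_1)>0$ such that $\alpha\le c$ implies first $\mathcal D\le C(b^2+\alpha^2)$, and then $\mathcal D\le C(\EE_\psi\psi'^2+\alpha^2)$. That is,
\begin{equation}\label{OneDim}
\Ent(e^\psi)\le C\,\EE[(\psi'^2+\alpha^2)e^\psi]\qquad\text{if }\alpha\le c.
\end{equation}

Now fix $\theta$ and let $J=\{k:2|\theta|\alpha_k>c\}$, so that $|J|\le4a\theta^2/c^2$. Let $g_0$ be obtained from $g$ by setting the coordinates in $J$ to zero. For $|z|\le2|\theta|$, subadditivity of entropy \cite[Th.~4.10]{BLM} and (\ref{OneDim}) give
\[
\Ent(e^{zg_0})\le Cz^2(1+a)\EE e^{zg_0}.
\]
By Herbst's argument, $\EE e^{2\theta(g_0-\EE g_0)}\le e^{C\theta^2}$. Further, $|g(\eta)-g_0(\eta)|\le W:=(\sum_{k\in J}\eta_k^2)^{1/2}$, and
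\[
e^{2|\theta|\EE W}\le\EE e^{2|\theta|W}\le e^{\sigma_1^2\theta^2}\,\EE e^{W^2/\sigma_1^2}\le e^{\sigma_1^2\theta^2}2^{|J|}\le e^{C\theta^2}.
\]
The Cauchy--Schwarz inequality combines the two bounds.
\end{proof}

The second lemma is a one-sided inequality of Talagrand \cite[Sec.~2.3]{Talagrand}. We include the proof of the case needed here. Let $\PP_u$ be the law of a random set $R\subset[n]$ that contains each index independently with probability $u$.

\begin{lemma}\label{LemTal}
Let $0<u<1/2$, and let $\mathcal U$ be a nonempty family of subsets of $[n]$ which is closed under taking supersets. Put $\Delta_{\mathcal U}(R)=\min_{S\in\mathcal U}|S\setminus R|$. Then $\PP_u(\mathcal U)\,\EE_{2u}2^{\Delta_{\mathcal U}(R)}\le1$.
\end{lemma}

\begin{proof}
We use induction on $n$; the case $n=0$ is trivial. Let $\mathcal U_0\subset\mathcal U_1$ consist of the $S\subset[n-1]$ with $S\in\mathcal U$ and $S\cup\{n\}\in\mathcal U$, respectively. Put $z=\PP_u(\mathcal U_0)/\PP_u(\mathcal U_1)\in[0,1]$. If $n\in R$, then $\Delta_{\mathcal U}(R)\le\Delta_{\mathcal U_1}(R\setminus\{n\})$. Otherwise $\Delta_{\mathcal U}(R)\le\min\{1+\Delta_{\mathcal U_1}(R),\Delta_{\mathcal U_0}(R)\}$, where $\Delta_\emptyset=\infty$. By the induction hypothesis, the product in question is at most
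\[
\big(u+(1-u)z\big)\big(2u+(1-2u)\min\{2,1/z\}\big).
\]
This function is increasing on $[0,1/2]$ and convex on $[1/2,1]$. Its values at $1/2$ and $1$ are $1-u^2$ and $1$.
\end{proof}

We turn to the theorem. It suffices to show $\|F(\xi)-\EE F(\xi)\|_{L_\gamma}\le C\sqrt\gamma$ for all $\gamma\ge2$; in this subsection $C$ does not depend on $\gamma$. Let $B_k'$ be additional independent Bernoulli variables with mean $\kappa/(2\PP(B_k=1))$, and put $R=\{k:B_kB_k'=1\}$. Then $R$ has the law $\PP_{\kappa/2}$.

Conditionally on $R$, the triples $(M_k,B_k,V_k)$ are independent, and the law of the $k$th triple depends only on whether $k\in R$. Condition (D) holds conditionally with $\kappa/2$ in place of $\kappa$. Both $\{k\in R\}$ and its complement have probability at least $\kappa/2$. Hence $\EE(M_k^2\mid R)\le2/\kappa$, and $M_k$ and $\xi_k$ satisfy (SG) conditionally with $\sigma_1^2=\sigma^2\log_2(4/\kappa)$. Let $\Phi(R)=\EE(F(\xi)\mid R)$.

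\emph{Step 1: fluctuations of $\Phi$.} We have $\Phi(R)=\EE(\psi_k(\xi_k)\mid R)$. Neither $\EE(\psi_k(0)\mid R)$ nor $\EE(b_k\mid R)$ depends on whether $k\in R$, and $b_k$, $N_k$ are conditionally independent. The first bound of Lemma~\ref{LemKey} therefore gives $|\Phi(R)-\Phi(R\triangle\{k\})|\le C\,\EE(b_k\mid R)$. The second bound, applied to the conditional law, gives
\[
\sum_k\big(\Phi(R)-\Phi(R\triangle\{k\})\big)^2\le C\sum_k\EE(b_k^2\mid R)\le v_1\qquad\text{for every }R,
\]
with a constant $v_1$. By \cite[Th.~6.7]{BLM}, such a uniform bound implies $\PP(|\Phi-\EE\Phi|>y)\le2e^{-y^2/(2v_1)}$. Thus $\|\Phi-\EE\Phi\|_{L_\gamma}\le C\sqrt\gamma$.

\emph{Step 2: enlarging $R$.} The family $\mathcal U=\{S:\sum_{k=1}^n\alpha_k(S)^2\le200\,\Theta\}$ is closed under taking supersets. By (\ref{MeanAlpha}) and Markov's inequality, $\PP_{\kappa/4}(\mathcal U)\ge1/2$. By Lemma~\ref{LemTal} we can choose sets $S=S(R)\supset R$ in $\mathcal U$ such that $\Delta=|S\setminus R|$ satisfies $\EE2^\Delta\le2$.

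\emph{Step 3: fluctuations given $R$.} Put $\eta_k=M_k$ for $k\in S$ and $\eta_k=\xi_k$ otherwise, and let $\widetilde\xi=\eta+\rho V_S$. The vectors $\xi$ and $\widetilde\xi$ differ only on $S\setminus R$, by at most $1$ in each coordinate. So $|F(\xi)-F(\widetilde\xi)|\le\sqrt\Delta$. Given $R$, the $\eta_k$ are independent of each other and of $V_S$. Write
\[
F(\widetilde\xi)-\EE(F(\widetilde\xi)\mid R)=\big[F(\eta+\rho V_S)-F_S(\eta)\big]+\big[F_S(\eta)-\EE(F_S(\eta)\mid R)\big].
\]
The first bracket has $L_\gamma$-norm at most $C\sqrt\gamma$ by (\ref{ConcV}). So has the second, by (\ref{Smooth}) and Lemma~\ref{LemEnt} with $a=200\,\Theta$. Consequently,
\[
\|F(\xi)-\Phi(R)\|_{L_\gamma}\le C\sqrt\gamma+2\|\sqrt\Delta\|_{L_\gamma}\le C\sqrt\gamma .
\]
Together with Step~1, this completes the proof. \qed

\subsection{Proof of Theorem~\ref{ThMain}}

Let $Q$ be any $T\times T$ matrix with $\|Q\|_2\le1$ and $\|Q\|_F^2\le p$. Take a singular value decomposition $A=\sum_j\sqrt{\Lambda_j}\,u_jv_j^\top$. Let $\epsilon'$ be defined as in (\ref{Model}), with $A$ replaced by $A'=\sum_{j>p}\sqrt{\Lambda_j}\,u_jv_j^\top$. Then $\|A'\|_2^2=\Lambda_{p+1}\le K_p/p$, and the Lipschitz property gives
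\begin{equation}\label{Split}
\|Q\epsilon\|_2\le\|Q\epsilon'\|_2+L_H(W+\EE W),\qquad W^2=\sum_{j\le p}\Lambda_j\zeta_j^2,\quad\zeta_j=\sum_kv_{jk}\xi_k .
\end{equation}
Here $\EE W\le\sqrt{K_p}$. Theorem~\ref{ThSum} applies to $\epsilon'$. It also applies to the vector $(\zeta_j)_{j\le p}$, which is of the form (\ref{Model}) with $H_t$ the identity and a filter of norm one.

Under (M$_{\gamma+2}$), apply Theorem~\ref{ThSum}~(i) to each coordinate of $Q\epsilon'$ and to each $\zeta_j$. The triangle inequality in $L_{\gamma/2}$ yields
\begin{equation}\label{QBound}
\big\|\,\|Q\epsilon\|_2^2\,\big\|_{L_{\gamma/2}}\le CL_H^2(\Lambda_{p+1}\|Q\|_F^2+K_p)\le2CL_H^2K_p .
\end{equation}
Now let $Q$ be the orthogonal projection onto the column space of $X$. Then
\[
\lambda_{\min}\|\widehat\beta-\beta\|_2^2\le\MSPE=T^{-1}\|Q\epsilon\|_2^2,
\]
and (i) follows from (\ref{QBound}) and Markov's inequality.

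For (ii) we use the following consequence of \cite[Th.~2.1]{HKZ}. If $\EE e^{w^\top Z}\le e^{\varsigma^2\|w\|_2^2/2}$ for all $w$, and $D$ is a matrix, then $\|DZ\|_2^2\le\varsigma^2(2\|D\|_F^2+3\|D\|_2^2y)$ with probability at least $1-e^{-y}$. By Theorem~\ref{ThSum}~(ii), we obtain
\[
\|Q\epsilon'\|_2^2\le CL_H^2\Lambda_{p+1}(p+y)\qquad\text{and}\qquad W^2\le C(K_p+\Lambda_1y),
\]
each with probability at least $1-e^{-y}$. Take $y=x+\log2$, and use (\ref{Split}) and $\Lambda_1\le K_p$.

For (iii), recall that
\begin{equation}\label{KyFan}
K_p(A)=\sup\{\|A\Pi\|_F^2:\ \Pi\text{ an orthogonal projection of rank at most }p\}.
\end{equation}
Let $A_i:\ell_2\to\R^T$ be the filter that produces the $i$th coordinates of the $U_t$. By (\ref{KyFan}), $K_p(A)\le\sum_{i\le r}K_p(A_i)$, so $K_p(A_i)\ge K_p(A)/r$ for some $i$. Take $H(u)=L_Hu_i$, and let the columns of $X/\sqrt T$ be $p$ leading orthonormal eigenvectors of $A_iA_i^\top$. Then $\EE\,\MSPE=L_H^2K_p(A_i)/T$. \qed

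\subsection{Proof of Corollary~\ref{CorFactor}}

By (\ref{KyFan}), $K_p^{1/2}$ is a norm. It satisfies $K_p(DAD')\le\|D\|_2^2K_p(A)\|D'\|_2^2$. In model (\ref{Factor}), $A$ is a sum of $r(L+1)$ operators $DA_0D'$. Here $D$ and $D'$ have bounded norms, and $A_0$ is the time-invariant filter that gives $T$ consecutive values of one coordinate of one factor. So it suffices to bound $K_p(A_0)$. For orthonormal $w_1,\dots,w_p\in\R^T$, Parseval's identity gives
\[
\sum_{j\le p}\|A_0^\top w_j\|_2^2\le\frac1{2\pi}\int_{-\pi}^\pi f(\omega)h(\omega)\,d\omega,\qquad h(\omega)=\sum_{j\le p}\Big|\sum_tw_{jt}e^{it\omega}\Big|^2 .
\]
We have $0\le h\le T$ by Bessel's inequality, and $\int h=2\pi p$. Under these constraints, $\int fh$ is largest when $h$ equals $T$ on a set of measure $2\pi p/T$ where $f$ is largest. Now apply Theorem~\ref{ThMain}~(i) with $\gamma=2$. The two rates follow by integration, and the last assertion holds because $f$ is integrable. \qed

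\subsection{Proof of Theorem~\ref{ThSharp}}

Here $c$ and $C$ are positive absolute constants.

\emph{Upper bounds.} Let $\epsilon'$ be built like $\epsilon$ from centered innovations $\xi_k'$, where the pairs $(\xi_k,\xi_k')$ are independent. Since $\|A\|_F^2\le T$, we have $\EE\|\epsilon-\epsilon'\|_2^2\le T\sup_k\EE(\xi_k-\xi_k')^2$. Hence
\begin{equation}\label{Perturb}
\EE\,\MSPE\le\frac{2p}{T}\sup_{\|w\|_2=1}\EE(w^\top\epsilon')^2+2\sup_k\EE(\xi_k-\xi_k')^2 .
\end{equation}
In (i), condition (D) holds with $\kappa=1/4$ and $\rho=1/8$. Put $b=\sqrt{T/p}$, and form $\xi_k'$ by replacing $M_k$ with the centered version $M_k'$ of $M_k\mathbf 1\{|M_k|\le b\}$. Then $\EE M_k'^2\le1$, $\EE M_k'^4\le Cb^{4-q}$ and $\EE(\xi_k-\xi_k')^2\le Cb^{2-q}$. By (\ref{VarExplicit}), the right-hand side of (\ref{Perturb}) is at most $Cb^{2-q}=C(p/T)^{q/2-1}$.

In (ii), take $\xi_k'=\xi_k+\rho V_k$ with new independent $V_k$. Then (D) holds with $M_k=\xi_k$ and $\kappa=1$. By (\ref{VarExplicit}), the right-hand side of (\ref{Perturb}) is at most $Cp/(T\rho^2)+2\rho^2$. Choose $\rho^4=p/T$.

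\emph{The design for the lower bounds.} Let $N=\lfloor T/p\rfloor$. Partition $\{1,\dots,T\}$ into $p$ intervals $I$ of length $N$ or $N+1$, and let the columns of $X$ be their indicators. With $\epsilon_I=\sum_{t\in I}\epsilon_t$,
\begin{equation}\label{Blocks}
\EE\,\MSPE=\frac1T\sum_I\frac{\EE\epsilon_I^2}{|I|}\ge\frac1{4N^2}\min_I\EE\epsilon_I^2 .
\end{equation}
We shall also use the following count. If $U_t$ is a moving average of $\xi_t,\dots,\xi_{t-n+1}$ with $n\le N$, and $k$ is among the first $\lceil n/2\rceil$ elements of $I$, then $\xi_k$ enters at least $n/2$ of the $U_t$, $t\in I$. We call such indices $k$ early.

\emph{Lower bound in (i), and proof of (iii).} Let $n$ be the largest power of two with $n\le N$, so that $n\le|I|\le2n$. By \cite{Rudin} there are signs $s_j$ with $|\sum_{j=0}^{n-1}s_je^{ij\omega}|\le\sqrt{2n}$ for all $\omega$. Put $\theta=n^{-q/2}/8$, $H(u)=|u|$ and
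\[
U_t=\frac1{\sqrt{2n}}\sum_{j=0}^{n-1}s_j\xi_{t-j},\qquad\xi_k=\sqrt{1-4n\theta}\,Z_k+2\sqrt n\,J_k.
\]
Here the $Z_k$ are standard normal, $J_k=\pm1$ with probability $\theta/2$ each and $J_k=0$ otherwise, and all these variables are independent. Then $\Lambda_1\le1$ and $\Var\xi_k=1$. The Gaussian part has variance at least $1/2$, so (\ref{BV}) holds with $c_0=2$. Also $\|\xi_k\|_{L_q}\le\|Z_k\|_{L_q}+2\cdot8^{-1/q}$. This bound does not depend on $n$, and it is at most $3$ for $q\le4$.

Fewer than $3n$ innovations enter $\epsilon_I$. Let $E_0$ be the event that all their $J_k$ vanish. Let $E_1$ be the event that exactly one of them is nonzero and that its index is early. As $3n\theta\le3/8$, we have $\PP(E_0)\ge5/8$ and $\PP(E_1)\ge5n\theta/16$.

Given $J=(J_k)$, the variable $U_t$ is normal with a fixed variance of at most $1/2$. On $E_0$ its mean is zero, so $\EE(|U_t|\mid J)\le1/\sqrt2$. On $E_1$ the mean is $\pm\sqrt2$ for at least $n/2$ indices $t\in I$, so that $\EE(|U_t|\mid J)\ge\sqrt2$ for them, and it is zero for the other $t\in I$. Thus $\EE(\epsilon_I\mid J)$ is constant on $E_0$, and on $E_1$ it exceeds this constant by at least $n/3$. Its modulus is therefore at least $n/6$ on all of $E_0$ or on all of $E_1$. By Jensen's inequality,
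\[
\EE|\epsilon_I|^\gamma\ge c\,6^{-\gamma}n^{\gamma+1-q/2}.
\]
For $\gamma=2$, (\ref{Blocks}) gives the lower bound in (i). For $q<\gamma+2$ the right-hand side is not $O(n^{\gamma/2})$, which proves (iii).

\emph{Lower bound in (ii).} If $N<16$, take i.i.d.\ random signs $U_t$ and $H(u)=u$. The risk is then $p/T\ge1/16$. Otherwise let $m\ge4$ be the largest power of two with $m^2\le N$, and let $\mathbb F$ be the field with $m$ elements. In each interval $I$, identify $m^2$ time points with the pairs $t=(t_1,t_2)\in\mathbb F^2$, and put $U_t=0$ at the remaining points. Take independent random signs $\xi_{ij}$, $i,j\in\mathbb F$, using new ones for each interval, and define
\[
U_t=\frac1{\sqrt m}\Big(\sum_{i\in\mathbb F}\xi_{i,\,t_2-it_1}-Z\Big),\qquad Z=\frac1m\sum_{i,j\in\mathbb F}\xi_{ij}.
\]
Then $m\,\EE U_tU_{t'}=\#\{i:t_2-it_1=t_2'-it_1'\}-1$. This equals $0$ if $t_1\ne t_1'$, and $m\mathbf 1\{t_2=t_2'\}-1$ if $t_1=t_1'$. So the covariance matrix is an orthogonal projection, and $\Lambda_1=1$.

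Take the $1$-Lipschitz function $H(u)=\sin(\pi\sqrt m\,u)/(\pi\sqrt m)$. A sum of $m$ signs is even, and $Z$ is symmetric. Hence
\[
\epsilon_t=-\frac{\sin(\pi Z)}{\pi\sqrt m}\qquad\text{for all }t\in\mathbb F^2.
\]
Since $0\le\cos y\le e^{-y^2/2}$ on $[0,\pi/2]$, we have $\EE\sin^2(\pi Z)=\frac12(1-\cos(2\pi/m)^{m^2})\ge\frac14$. Therefore $\EE\epsilon_I^2\ge m^3/(4\pi^2)\ge cN^{3/2}$, and (\ref{Blocks}) gives the lower bound $cN^{-1/2}$.

For the stationary example let $n=m^2$. There are $z_0,\dots,z_{n-1}\in\{0,1\}$ with
\[
\sup_\omega\Big|\sum_{j=0}^{n-1}(z_j-1/m)e^{ij\omega}\Big|\le\varpi:=C\sqrt{m\log m}.
\]
Indeed, draw the $z_j$ independently with mean $1/m$. By Bernstein's tail inequality and the union bound, with positive probability the modulus is at most $\varpi/2$ at $8n$ equidistant points of the circle. By Bernstein's inequality for derivatives of trigonometric polynomials, the supremum is at most twice the maximum over these points.

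Put $U_t=\varpi^{-1}\sum_{j=0}^{n-1}(z_j-1/m)\xi_{t-j}$ with i.i.d.\ random signs $\xi_k$, so that $\Lambda_1\le1$. Take $H(u)=\sin(\pi\varpi u)/(\pi\varpi)$. The parity of $\sum_jz_j\xi_{t-j}$ is non-random. Hence, with a fixed sign,
\[
\epsilon_t=\pm\frac{\sin(\pi Z_t)}{\pi\varpi},\qquad Z_t=\frac1m\sum_{j=0}^{n-1}\xi_{t-j}.
\]
For $0\le t-k<n$ we have $\EE[\xi_k\sin(\pi Z_t)]=\sin(\pi/m)\cos(\pi/m)^{n-1}\ge c/m$, and otherwise this expectation vanishes. By Bessel's inequality,
\[
\EE\epsilon_I^2\ge\sum_{k\text{ early}}(\EE\xi_k\epsilon_I)^2\ge c\,n\Big(\frac n{m\varpi}\Big)^2\ge\frac{cN^{3/2}}{\log N}.
\]
Now (\ref{Blocks}) completes the proof. \qed

\subsection{Proof of Theorem~\ref{ThRidge} and Theorem~\ref{ThLasso}}

We have $X(\widehat\beta^{(R)}-\beta)=Q_\lambda\epsilon-\lambda X(X^\top X+\lambda I)^{-1}\beta$. The squared norm of the last term is at most $\|\beta\|_2^2\sup_{z\ge0}\lambda^2z/(z+\lambda)^2=\lambda\|\beta\|_2^2/4$. Since $\|Q_\lambda\|_2\le1$ and $\|Q_\lambda\|_F^2\le p_\lambda$, Theorem~\ref{ThRidge} follows from (\ref{QBound}) with $p_\lambda$ in place of $p$.

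For Theorem~\ref{ThLasso}, apply Theorem~\ref{ThSum}~(ii) to the columns of $X$. By the union bound, with probability at least $1-e^{-x}$,
\[
2T^{-1}p^{1-1/s}\|X^\top\epsilon\|_\infty\le\lambda .
\]
On this event $2T^{-1}\epsilon^\top Xb\le\lambda\|b\|_s$ for all $b$, because $\|b\|_1\le p^{1-1/s}\|b\|_s$. Comparing the penalized criterion at $\widehat\beta^{(\ell_s)}$ and at $\beta$, as in \cite[Ch.~6]{BvdG}, gives
\[
\MSPE^{(\ell_s)}\le\lambda\|\widehat\beta^{(\ell_s)}-\beta\|_s+\lambda\|\beta\|_s-\lambda\|\widehat\beta^{(\ell_s)}\|_s\le2\lambda\|\beta\|_s .
\]
This completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{BGG} G.~Ballarin, L.~Gonon and L.~Grigoryeva. Statistical inference with ill-conditioned random weight neural network sieves. arXiv:2611.26410, 2026.

\bibitem{BobkovLedoux} S.~G. Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.}, 10:1028--1052, 2000.

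\bibitem{BolleyVillani} F.~Bolley and C.~Villani. Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities. \emph{Ann. Fac. Sci. Toulouse Math.}, 14:331--352, 2005.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BvdG} P.~B\"uhlmann and S.~van~de Geer. \emph{Statistics for High-Dimensional Data}. Springer, 2011.

\bibitem{CDM} E.~Caron, J.~Dedecker and B.~Michel. Gaussian linear model selection in a dependent context. \emph{Electron. J. Stat.}, 15, 2021. arXiv:2005.01058.

\bibitem{CDM2} E.~Caron Parte, J.~Dedecker and B.~Michel. Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231, 2026.

\bibitem{Cohen} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng and A.~Sidford. Uniform sampling for matrix approximation. In \emph{Proc. ITCS}, pages 181--190, 2015.

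\bibitem{EVW} M.~El~Machkouri, D.~Voln\'y and W.~B. Wu. A central limit theorem for stationary random fields. \emph{Stochastic Process. Appl.}, 123:1--14, 2013.

\bibitem{Garsia} A.~M. Garsia. \emph{Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin, 1973.

\bibitem{Giraudo} D.~Giraudo. Convergence rates in the central limit theorem for weighted sums of Bernoulli random fields. arXiv:1703.07281, 2017.

\bibitem{HallHeyde} P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{HoHsing} H.-C. Ho and T.~Hsing. Limit theorems for functionals of moving averages. \emph{Ann. Probab.}, 25:1636--1669, 1997.

\bibitem{HKZ} D.~Hsu, S.~M. Kakade and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 17(52):1--6, 2012.

\bibitem{Huang} G.-B. Huang, Q.-Y. Zhu and C.-K. Siew. Extreme learning machine: theory and applications. \emph{Neurocomputing}, 70:489--501, 2006.

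\bibitem{HuangT} H.~Huang and K.~Tikhomirov. On dimension-dependent concentration for convex Lipschitz functions in product spaces. arXiv:2106.06121, 2021.

\bibitem{Ledoux} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{LLC} C.~Louart, Z.~Liao and R.~Couillet. A random matrix approach to neural networks. \emph{Ann. Appl. Probab.}, 28:1190--1248, 2018.

\bibitem{MiesSteland} F.~Mies and A.~Steland. Sequential Gaussian approximation for nonstationary time series in high dimensions. \emph{Bernoulli}, 29, 2023. arXiv:2203.03237.

\bibitem{Nummelin} E.~Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete}, 43:309--318, 1978.

\bibitem{Rudin} W.~Rudin. Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.}, 10:855--859, 1959.

\bibitem{Steland} A.~Steland. Consistency of extreme learning machines and regression under non-stationarity and dependence for ML-enhanced moving objects. arXiv:2005.11115, 2020.

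\bibitem{Talagrand} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81:73--205, 1995.

\bibitem{Wu2005} W.~B. Wu. Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA}, 102:14150--14154, 2005.

\bibitem{Wu2006} W.~B. Wu. Unit root testing for functionals of linear processes. \emph{Econometric Theory}, 22:1--14, 2006.

\bibitem{WuWu} W.~B. Wu and Y.~N. Wu. Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. \emph{Electron. J. Stat.}, 10:352--379, 2016.

\bibitem{ZouV} G.~Zou and R.~Vershynin. On the subgaussianity of quantized linear maps: an AI-assisted note. arXiv:2605.27563, 2026.

\end{thebibliography}

\end{document}
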